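\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}
\usepackage[top=2.00cm,bottom=3.00cm,left=2.00cm,right=2.00cm]{geometry}

\newcommand{\ii}{{\bm i}}
\newcommand{\jj}{{\bm j}}
\newcommand{\kk}{{\bm k}}
\newcommand{\xx}{{\bm x}}
\newcommand{\yy}{{\bm y}}
\newcommand{\vv}{{\bm v}}
\newcommand{\bxi}{{\bm\xi}}
\newcommand{\bth}{{\bm\theta}}
\newcommand{\GLT}{\sim_{GLT}}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{An elementary spectral analysis of Iterative Filtering on the sphere with~conic~filters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

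\maketitle

\begin{abstract}
Geophysical and astrophysical data are often sampled on a longitude--latitude grid, and Iterative Filtering has been extended to the sphere in order to decompose them. Barbarino, Cavassi and Cicone studied the quadrature matrices of this extension for a conic filter whose radius is a fixed multiple of the grid step. They proved that these matrices form a Generalized Locally Toeplitz (GLT) sequence with an explicit symbol, and that the same symbol describes their eigenvalues. We give a short proof of both statements under the same hypotheses. It rests on a first order expansion of the spherical distance, needs no error estimate near the poles, and uses nothing from GLT theory except the definitions. For a radius of two grid steps, we recover the counterexample to convergence from a sum of five terms.
\end{abstract}

\section{Introduction}

The frequency content of a measured signal usually changes in time or in space. The Empirical Mode Decomposition \cite{huang} deals with such signals by repeatedly subtracting a moving average, a process known as sifting. In Iterative Filtering (IF) \cite{lin} the average is a convolution, so whether sifting converges is a question about the spectrum of a matrix. For periodic signals on a uniform grid this matrix is circulant, and the discrete Fourier transform gives the answer \cite{ciconezhou}. When the filter changes from point to point, as in Adaptive Local Iterative Filtering, the circulant structure is lost. Cicone, Garoni and Serra-Capizzano \cite{alif} treated that case with the theory of Generalized Locally Toeplitz (GLT) sequences \cite{tilli,book}.

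Barbarino, Cavassi and Cicone \cite{bcc} extended IF to the sphere. Their main result concerns the quadrature matrix $Op^{(N)}$ of a conic filter of radius $m\pi/N$, with $m>0$ fixed, on the $N\times N$ longitude--latitude grid. It says that $\{Op^{(N)}\}_N$ is a GLT sequence with an explicit symbol $\kappa$, and that its eigenvalues are distributed as $\kappa$ \cite[Theorems 2 and 3]{bcc}. For $m=2$ the symbol takes negative values, and so sifting can diverge.

The difficulty is that the matrices are not banded, because grid points crowd together at the poles and longitude is periodic. The only earlier proof we know is that of \cite{bcc}.\footnote{Theorem numbers and descriptions of the proof refer to the arXiv version of \cite{bcc}.} It expands the distance between grid points while tracking how the error depends on the diagonal. It then bounds, region by region, the Frobenius norm of everything outside a band, and it ends with a theorem on non-Hermitian perturbations of Hermitian GLT sequences \cite{nonherm}. The classical theorem of Kac, Murdock and Szeg\H{o} on Toeplitz matrices with variable coefficients \cite{kms} does not apply either. Even in one level it requires the sup norms of the diagonals to be summable (see \cite{survey}), and here they are not.

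In this work we prove the same result, for every fixed $m>0$, without these estimates and without the perturbation theorem. The point is that the rows near the poles and near the meridian where longitude restarts never have to be approximated, since there are few of them. In the other rows the matrix is banded by compactness, and each diagonal converges by a first order Taylor expansion. The GLT property is then read off from its definition. The eigenvalues are real because $Op^{(N)}$ is a symmetric matrix times a positive diagonal one, so their distribution follows from the traces of powers and bounded convergence.

The statement, the symbol and its banded truncations are due to \cite{bcc}, and the tools we use are classical. Placing exceptional rows in a correction of small rank is a standard device of GLT theory \cite{tilli,book}; see \cite[Section 3.2.4]{intro} for grids that are images of uniform ones. Computing traces through closed walks is the method of \cite{kms}, and the diagonal symmetrization is the usual one for reversible Markov chains. Our contribution is the shorter proof that results from combining them.

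Section \ref{sec:IF} defines the matrices. Section \ref{sec:GLT} recalls the definitions we need and contains the whole proof, followed by the counterexample to convergence. Section \ref{sec:conc} gives some closing comments.

\section{Iterative Filtering on the sphere}\label{sec:IF}

\subsection{The sifting operator}

Let $d$ be the arc-length distance on the unit sphere $\mathbb S^2$, and let $\sigma$ be the area measure with $\sigma(\mathbb S^2)=1$. The conic filter of radius $R\in(0,\pi)$ centered at $z$ is
\[
f_z(w)=\frac{2\,(R-d(z,w))^+}{R-\sin R},\qquad a^+:=\max\{a,0\}.
\]
The moving average of a signal $g$ at $z$ is $\int_{\mathbb S^2} f_z\,g\,d\sigma$, and the sifting operator subtracts it from $g(z)$.

\subsection{The discrete moving average}

We describe the grid of \cite{bcc} through the map
\[
\Phi:[0,1]^2\to\mathbb S^2,\qquad
\Phi(\xx)=\big(\rho(\xx)\cos 2\pi x_1,\ \rho(\xx)\sin 2\pi x_1,\ -\cos\pi x_2\big),
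\qquad \rho(\xx):=\sin\pi x_2 .
\]
Thus $\Phi(\xx)$ has longitude $2\pi x_1$ and latitude $\pi x_2-\pi/2$. Let $h=\pi/N$. For $\ii\in I_N:=\{1,\dots,N\}^2$, the cell $S_\ii$ is the image under $\Phi$ of the square of side $1/N$ centered at $\bxi_\ii:=(\ii-(\frac12,\frac12))/N$, and the grid point is $z_\ii:=\Phi(\bxi_\ii)$. The area of the cell is
\[
\sigma(S_\ii)=\frac h{2\pi}\big(\cos((i_2-1)h)-\cos(i_2h)\big)=\frac h\pi\,\sin(h/2)\,\rho(\bxi_\ii)>0 .
\]

\emph{Throughout the paper $R=mh$, where $m>0$ is a fixed real number and $N>m$.} This is the hypothesis of \cite{bcc} that $RN$ is constant. The discrete moving average is the $N^2\times N^2$ quadrature matrix $Op=Op^{(N)}$ with entries
\begin{equation}\label{eq:Op}
Op_{\ii,\jj}:=\sigma(S_\jj)\,f_{z_\ii}(z_\jj)
=c_N\,\rho(\bxi_\jj)\left(m-\frac{d(z_\ii,z_\jj)}h\right)^+,
\qquad
c_N:=\frac{2h^2\sin(h/2)}{\pi(mh-\sin mh)}\xrightarrow{N\to\infty}\frac6{\pi m^3},
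\end{equation}
and the discrete sifting operator is $I-Op$.

\section{GLT analysis of the moving average}\label{sec:GLT}

\subsection{2-level GLT sequences and spectral symbols}

Matrices are indexed by $I_N$ in lexicographic order. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, and $\Omega:=[0,1]^2\times[-\pi,\pi]^2$. For $a:[0,1]^2\to\mathbb C$ let $D^{(N)}(a):=\diag_{\ii\in I_N}a(\ii/N)$. For $\phi\in L^1([-\pi,\pi]^2)$ let $T^{(N)}(\phi):=[\hat\phi_{\ii-\jj}]_{\ii,\jj\in I_N}$ be the Toeplitz matrix of its Fourier coefficients. In particular, $T^{(N)}(e^{\mathrm i\kk\cdot\bth})$ has ones on the diagonal $\ii-\jj=\kk$ and zeros elsewhere.

\begin{definition}[\textbf{GLT sequence}]\label{def:GLT}
Let $\kappa:\Omega\to\mathbb C$ be measurable. We write $\{A^{(N)}\}_N\GLT\kappa$ if there are finite sums
\[
\kappa_n(\xx,\bth)=\sum_l a_{l,n}(\xx)\,\phi_{l,n}(\bth),\qquad
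A_n^{(N)}=\sum_l D^{(N)}(a_{l,n})\,T^{(N)}(\phi_{l,n}),
\]
with $a_{l,n}$ continuous a.e.\ and $\phi_{l,n}$ integrable, such that $\kappa_n\to\kappa$ a.e.\ and the following holds. There are numbers $\varepsilon_n\to0$ such that, for each $n$ and all large enough $N$,
\[
A^{(N)}-A_n^{(N)}=E+Z,\qquad \|E\|\le\varepsilon_n,\qquad \rk Z\le\varepsilon_nN^2 .
\]
\end{definition}

This is the definition in the form given in \cite[Definitions 2.2 and 2.3]{tensor}. It is equivalent to that of \cite{book}, which is the one used in \cite{bcc}.

\begin{definition}[\textbf{Spectral symbol}]
We write $\{A^{(N)}\}_N\sim_\lambda\kappa$ if, for every $F\in C_c(\mathbb C)$,
\begin{equation}\label{eq:dist}
\lim_{N\to\infty}\frac1{N^2}\sum_{l=1}^{N^2}F\big(\lambda_l(A^{(N)})\big)
=\frac1{4\pi^2}\int_\Omega F(\kappa(\xx,\bth))\,d\xx\,d\bth .
\end{equation}
\end{definition}

\subsection{The symbol of the moving average and convergence}

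\subsubsection{The Distance and the Candidate Symbol}

For $\xx\in[0,1]^2$ and $\vv\in\mathbb R^2$ let
\[
|\vv|_\xx:=\sqrt{4\rho(\xx)^2v_1^2+v_2^2}.
\]
The partial derivatives of $\Phi$ at $\xx$ are orthogonal and have lengths $2\pi\rho(\xx)$ and $\pi$. By Taylor's formula, the chord from $\Phi(\xx)$ to $\Phi(\yy)$ therefore has length $\ell=\pi|\xx-\yy|_\xx+O(|\xx-\yy|^2)$. The corresponding arc has length $2\arcsin(\ell/2)=\ell+O(\ell^2)$, so
\begin{equation}\label{eq:metric}
d(\Phi(\xx),\Phi(\yy))=\pi\,|\xx-\yy|_\xx+O(|\xx-\yy|^2)
\qquad\text{uniformly for }\xx,\yy\in[0,1]^2 .
\end{equation}

The symbol found in \cite{bcc} is
\begin{equation}\label{eq:symbol}
\kappa(\xx,\bth):=\sum_{\kk\in\mathbb Z^2}a_\kk(\xx)\,e^{\mathrm i\kk\cdot\bth},
\qquad
a_\kk(\xx):=\frac{6}{\pi m^3}\,\rho(\xx)\,\big(m-|\kk|_\xx\big)^+ .
\end{equation}
Each $a_\kk$ is continuous and nonnegative. The sum is finite at every point, because all its terms vanish if $\rho(\xx)=0$, and $|\cdot|_\xx$ is a norm otherwise. Since $a_{-\kk}=a_\kk$, the function $\kappa$ is real.

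For $0<\delta<1/2$ let $Q_\delta:=[\delta,1-\delta]^2$. On $Q_\delta$ we have $\rho\ge2\delta$, hence
\begin{equation}\label{eq:lower}
|\vv|_\xx\ge\delta|\vv|\quad\text{for }\xx\in Q_\delta,
\qquad\text{and}\qquad
a_\kk=0\ \text{ on }Q_\delta\quad\text{for }|\kk|>m/\delta .
\end{equation}
In particular, $\kappa$ is continuous on $(0,1)^2\times[-\pi,\pi]^2$.

\subsubsection{Diagonals and Support}

The first lemma gives the limit of each diagonal of $Op$. The second shows that $Op$ is banded in the rows that stay away from the boundary of the square.

\begin{lemma}\label{lem:diag}
For each fixed $\kk\in\mathbb Z^2$,
\[
\max_{\ii\,:\ \ii,\,\ii-\kk\in I_N}\big|Op_{\ii,\ii-\kk}-a_\kk(\ii/N)\big|\xrightarrow{N\to\infty}0 .
\]
\end{lemma}

\begin{proof}
Since $\bxi_\ii-\bxi_{\ii-\kk}=\kk/N$, formula \eqref{eq:metric} gives $d(z_\ii,z_{\ii-\kk})/h=|\kk|_{\bxi_\ii}+O(1/N)$. Substitute this in \eqref{eq:Op}. The points $\bxi_\ii$ and $\bxi_{\ii-\kk}$ are within $O(1/N)$ of $\ii/N$, and the functions $\rho$, $\xx\mapsto|\kk|_\xx$ and $t\mapsto t^+$ are uniformly continuous, so the claim follows.
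\end{proof}

\begin{lemma}\label{lem:band}
For each $\delta\in(0,1/2)$ there is $M_\delta\ge m/\delta$, independent of $N$, such that
\[
Op_{\ii,\jj}=0\qquad\text{whenever }\ \bxi_\ii\in Q_\delta\ \text{ and }\ |\ii-\jj|>M_\delta .
\]
\end{lemma}

\begin{proof}
Consider the ratio $d(\Phi(\xx),\Phi(\yy))/|\xx-\yy|$ for distinct $\xx\in Q_\delta$ and $\yy\in[0,1]^2$. By \eqref{eq:metric} and \eqref{eq:lower}, there is $\eta>0$ such that the ratio is at least $\delta$ when $|\xx-\yy|<\eta$. The remaining pairs form a compact set. There the ratio is continuous, and it is positive because an interior point $\xx$ of the square is the only preimage of $\Phi(\xx)$. Hence the ratio is bounded below by some $c\in(0,\delta]$.

If $\bxi_\ii\in Q_\delta$ and $Op_{\ii,\jj}\ne0$, then $c\,|\ii-\jj|/N\le d(z_\ii,z_\jj)<m\pi/N$. So we can take $M_\delta=m\pi/c$.
\end{proof}

\subsubsection{GLT Symbol}

\begin{theorem}\label{thm:GLT}
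Let $R=m\pi/N$ with $m>0$ fixed, and let $Op^{(N)}$ and $\kappa$ be as in \eqref{eq:Op} and \eqref{eq:symbol}. Then $\{Op^{(N)}\}_N\GLT\kappa$.
\end{theorem}

\begin{proof}
For $n\ge3$ let $\delta=1/n$ and $M=M_\delta$, and set
\[
\kappa_n(\xx,\bth):=\sum_{|\kk|\le M}a_\kk(\xx)\,e^{\mathrm i\kk\cdot\bth},\qquad
A_n^{(N)}:=\sum_{|\kk|\le M}D^{(N)}(a_\kk)\,T^{(N)}(e^{\mathrm i\kk\cdot\bth}).
\]
Since $M\ge mn$, we have $\kappa_n\to\kappa$ everywhere. Write $Op^{(N)}-A_n^{(N)}=E+Z$, where $E$ keeps the rows $\ii$ with $\bxi_\ii\in Q_\delta$ and $Z$ keeps the others. Counting the latter rows along the four sides of the square gives
\[
\rk Z\le4N\big(\delta N+\tfrac12\big)\le 6N^2/n\qquad\text{for }N\ge n .
\]
By Lemma \ref{lem:band}, $E$ is supported on the diagonals $\ii-\jj=\kk$ with $|\kk|\le M$. The norm of a matrix supported on one diagonal is the largest modulus of its entries. For fixed $n$, Lemma \ref{lem:diag} thus gives
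\[
\|E\|\le\sum_{|\kk|\le M}\max_\ii\big|Op_{\ii,\ii-\kk}-a_\kk(\ii/N)\big|\xrightarrow{N\to\infty}0 .
\]
So Definition \ref{def:GLT} is satisfied with $\varepsilon_n=6/n$.
\end{proof}

\subsubsection{Spectral Symbol}

The eigenvalue distribution follows from the same two lemmas, independently of Theorem \ref{thm:GLT}.

\begin{theorem}\label{thm:spec}
Let $R=m\pi/N$ with $m>0$ fixed, and let $Op^{(N)}$ and $\kappa$ be as in \eqref{eq:Op} and \eqref{eq:symbol}. Then the eigenvalues of $Op^{(N)}$ are real and $\{Op^{(N)}\}_N\sim_\lambda\kappa$.
\end{theorem}

\begin{proof}
\emph{The spectrum is real and bounded.} We have $Op=KW$, where $K=[f_{z_\ii}(z_\jj)]$ is real symmetric and $W=\diag\sigma(S_\jj)$ is positive. So $Op$ is similar to the symmetric matrix $W^{1/2}KW^{1/2}$.

Every point of $S_\jj$ is within distance $2h$ of $z_\jj$. The cells that contribute to row $\ii$ therefore lie in a cap of radius $R+2h$, whose area is $O(h^2)$. Since $0\le f\le 2R/(R-\sin R)=O(h^{-2})$, all row sums of $Op$ are at most a constant $L$ independent of $N$. The entries of $Op$ are nonnegative, so its eigenvalues lie in $[-L,L]$, and $0\le(Op^p)_{\ii,\ii}\le L^p$ for every $p\ge1$.

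\emph{The moments converge.} Fix $p\ge1$ and $\xx\in(0,1)^2$. Choose $\delta$ so that $\xx$ is interior to $Q_\delta$, and let $M=M_\delta$ and $\ii=\lceil N\xx\rceil$ (componentwise). For large $N$, every $\jj\in\mathbb Z^2$ with $|\jj-\ii|\le pM$ belongs to $I_N$ and has $\bxi_\jj\in Q_\delta$. Now
\[
(Op^p)_{\ii,\ii}=\sum Op_{\ii_0,\ii_1}Op_{\ii_1,\ii_2}\cdots Op_{\ii_{p-1},\ii_p},
\]
where the sum runs over the closed walks with $\ii_0=\ii_p=\ii$. Applying Lemma \ref{lem:band} one step at a time, we see that only walks whose steps $\kk_l=\ii_{l-1}-\ii_l$ all satisfy $|\kk_l|\le M$ can contribute. These sequences of steps form a finite set that does not depend on $N$. For each of them, the $l$-th factor tends to $a_{\kk_l}(\xx)$ by Lemma \ref{lem:diag}. Since $a_\kk(\xx)=0$ for $|\kk|>M$ by \eqref{eq:lower}, we get
\[
(Op^p)_{\ii,\ii}\xrightarrow{N\to\infty}
\sum_{\kk_1+\dots+\kk_p=\bm 0}a_{\kk_1}(\xx)\cdots a_{\kk_p}(\xx)
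=\frac1{4\pi^2}\int_{[-\pi,\pi]^2}\kappa(\xx,\bth)^p\,d\bth .
\]
In the same way the sum of row $\ii$ tends to $\sum_\kk a_\kk(\xx)$, so $|\kappa(\xx,\bth)|\le L$. By bounded convergence,
\[
\frac1{N^2}\tr(Op^p)=\int_{(0,1)^2}(Op^p)_{\lceil N\xx\rceil,\lceil N\xx\rceil}\,d\xx
\xrightarrow{N\to\infty}\frac1{4\pi^2}\int_\Omega\kappa(\xx,\bth)^p\,d\xx\,d\bth .
\]

Thus \eqref{eq:dist} holds for polynomials $F$. The eigenvalues and almost all values of $\kappa$ lie in $[-L,L]$, so by the Weierstrass approximation theorem it holds for every continuous $F$.
\end{proof}

\begin{remark}
One standard fact can replace the computation of the moments: a GLT sequence of Hermitian matrices has its GLT symbol as spectral symbol \cite{book}. Indeed, the entries of $W^{1/2}KW^{1/2}$ are those in \eqref{eq:Op} with $\rho(\bxi_\jj)$ replaced by $\sqrt{\rho(\bxi_\ii)\rho(\bxi_\jj)}$. The proofs of both lemmas and of Theorem \ref{thm:GLT} apply to this symmetric matrix unchanged, and it has the same eigenvalues as $Op$.
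\end{remark}

\subsubsection{Counterexample to Convergence}

In \cite{bcc} negative values of $\kappa$ for $m=2$ are found through a limit at the pole. One evaluation at latitude $-\pi/6$ is enough.

\begin{corollary}
Let $m=2$. There is $\gamma>0$ such that, for all large $N$, at least $\gamma N^2$ eigenvalues of $Op^{(N)}$ are smaller than $-1/10$. In particular, for such $N$ the sifting iterates $(I-Op^{(N)})^pg$ are unbounded in $p$ for some signal $g$.
\end{corollary}

\begin{proof}
At $\xx=(1/2,1/3)$ we have $|\kk|_\xx^2=3k_1^2+k_2^2$. This is less than $4$ only for $\kk=(0,0)$, $(0,\pm1)$ and $(\pm1,0)$, so
\[
\kappa(\xx,\bth)=\frac{3\sqrt3}{4\pi}\Big(1+\cos\theta_2+(2-\sqrt3)\cos\theta_1\Big),
\qquad
\kappa(\xx,(\pi,\pi))=-\frac{6\sqrt3-9}{4\pi}<-\frac1{10}.
\]
Choose $F\in C_c(\mathbb C)$ with $0\le F\le1$, positive at this value and supported in $\{\operatorname{Re}\lambda<-1/10\}$. By the continuity of $\kappa$, the right-hand side of \eqref{eq:dist} is positive, and Theorem \ref{thm:spec} gives the first claim. For the second, take as $g$ an eigenvector of a negative eigenvalue.
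\end{proof}

\section{Conclusions}\label{sec:conc}

For conic filters of radius $m\pi/N$ on the longitude--latitude grid, with $m>0$ fixed, we have reproved that the quadrature matrices of IF on the sphere have $\kappa$ as both their GLT symbol and their spectral symbol. The geometry enters only through the expansion \eqref{eq:metric}, the injectivity of $\Phi$ at interior points, and the areas of cells and caps. Like the theorems of \cite{bcc}, the results are asymptotic and concern the matrix \eqref{eq:Op}. They give no rate of convergence for the eigenvalue distribution, and we have not considered the cell-averaged discretization that also appears in that paper.

\end{document}
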